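# On Equivalence and Learning for P-finite Tree Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** P-finite tree automata model structurally recursive programs with two kinds of variables: counters, whose updates are affine and invertible in each argument, and accumulators, whose updates are multilinear with coefficients polynomial in the counters. The P-finite automata of Buna-Marginean, Cheval, Shirmohammadi and Worrell are the case of words with a length counter. We prove that, for a fixed number of counters, inequivalent automata differ on a tree of polynomial height. For fixed arity, equivalence is therefore in coRP, and it is in P on words. We deduce that equivalence of differential tree automata over $\mathbb Q$ is polynomial-time interreducible with arithmetic circuit identity testing. We also show that, for fixed arity and a fixed number of counters with known updates, P-finite tree automata are learnable from membership and equivalence queries in time polynomial in the sizes of the target and the largest counterexample.

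## 1 Introduction

Two basic questions about a class of programs are whether equivalence can be tested efficiently, and whether a program can be reconstructed efficiently from its behaviour. The second is usually posed in Angluin's MAT model [2]. The learner may ask for the value of the target on an input (a *membership query*). It may also propose a hypothesis, which the teacher accepts or refutes with a counterexample (an *equivalence query*). For weighted automata over $\mathbb Q$, both tasks take polynomial time [4, 21].

Buna-Marginean, Cheval, Shirmohammadi and Worrell [6] extended both results to *P-finite automata*, whose weights are polynomials in the input position. As programs, these make one recursive call per step and keep one counter. Their analysis relies on both restrictions: letters act as operators on a module, and the underlying ring is a principal ideal domain.

Branching recursion is considerably more expressive. Ait El Manssour, Cheval, Shirmohammadi and Worrell [1] introduced *differential tree automata*, whose weights are rational functions of subtree size, and showed that their generating functions are exactly the differentially algebraic series. From this they deduced that equivalence is decidable. We show that efficient algorithms survive both branching and any fixed number of counters.

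**Contributions of this paper.** We consider automata of dimension $n$ and degree $d$, with $k$ counters whose updates are affine and invertible in each argument.

- **Witnesses.** An automaton computing a nonzero function is nonzero on a tree of height less than $(n+d)^{2^{O(k^2)}}$. For one counter the bound is $(n+1)^2d$ (Theorem 4.4).
- **Equivalence.** For fixed $k$ and fixed arity, equivalence reduces in polynomial time to arithmetic circuit identity testing (ACIT). It is thus in coRP, and on words it is in P (Theorem 4.6). Equivalence of differential tree automata over $\mathbb Q$, of any arity, is interreducible with ACIT (Corollary 4.7). When $k$ is part of the input, equivalence on words is EXPSPACE-complete (Theorem 4.8).
- **Learning.** For fixed $k$ and fixed arity, a learner who knows the counter updates can learn the target in time polynomial in its size and that of the largest counterexample. All hypotheses are P-finite tree automata. If counterexamples have least height, then the number of equivalence queries and the dimension and degree of every hypothesis are polynomial in $n+d$ alone (Theorem 4.15).

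Throughout, equivalence means equality on every tree. We make no claim about equality of generating functions.

**Related Work.** For tree automata with constant weights, Seidl [19] placed equivalence in randomised polynomial time, and Marušić and Worrell [12] proved it interreducible with ACIT. Learning algorithms appear in [10, 12]. We know of no earlier polynomial bound, even a randomised one, for differential tree automata.

The learner of [6] is polynomial in the target and the longest counterexample. The only bound given there on hypothesis dimension that is independent of the counterexamples is exponential. Teachers returning minimal counterexamples have been used for one-counter automata [13].

Bounding a chain of ideals through monotonicity of dimension is an idea of Novikov and Yakovenko [14], applied to automata in [5, 7]. Related combinatorial bounds concern coverability in vector addition systems [15], their branching extension [8], and invertible affine nets [16]. The new step here is to construct a chain with this monotonicity for multilinear operations.

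## 2 Overview

### Polynomial Programs over Trees

The following program computes the number $x$ of internal nodes of a binary tree, together with the product $y$ of this number over all subtrees rooted at internal nodes.

```
def prog(t) = match t with
  | Leaf       -> (0, 1)
  | Node(l, r) -> let (x1, y1) = prog(l) and (x2, y2) = prog(r) in
                  (x1 + x2 + 1, (x1 + x2 + 1) * y1 * y2)
```

Here $x$ is a counter and $y$ is an accumulator. The value $1/y$ is the probability that a random binary search tree on $x$ keys has shape $t$.

Other admissible counters include the number of occurrences of a symbol, and path length together with size. On words one may use the update $x\mapsto qx$ with $q\ne0$, as in $q$-analogues of P-finite recurrences. The number of accumulators is never restricted.

### Equivalence

On words, one pulls the final vector back along letters until the module generated stops growing [6]. On trees, pulling back through a node requires a choice of sibling subtrees. These might be as tall as the witness we are trying to bound.

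Instead, we express that an automaton vanishes below a given height by a chain of modules, called a *certificate*. A product can vanish because of either factor, so there is no canonical least certificate. We show that in a *minimal* one, the dimensions of successive quotients never increase. Such a chain repeats within polynomially many steps, and a repetition is an inductive proof that the automaton vanishes everywhere.

### Learning Algorithm

The learner stores the subtrees of all counterexamples. From them it builds a triangular part of the Hankel matrix, pairing deeper contexts with shorter trees, and interpolates the transitions. The witness bound shows that once such a hypothesis is correct up to a certain polynomial height, it is correct everywhere.

## 3 Background on Module Theory

Let $K$ be $\mathbb Q$ or $\mathbb C$, let $R=K[x_1,\dots,x_k]$ and let $F=R^n$, with $k,n\ge1$. All degree bounds are at least $1$. Write $F_{\le D}$ for the vectors whose entries have degree at most $D$. This is a vector space of dimension $n\binom{D+k}{k}$. A submodule is *generated in degree $D$* if it is generated by a subset of $F_{\le D}$.

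For a finitely generated module $M$, let $\dim M$ be the Krull dimension of $R/\operatorname{Ann}M$, with $\dim 0=-1$. Vector space dimension is written $\dim_K$. For a submodule $M'\subseteq M$ we have $\dim M=\max(\dim M',\dim M/M')$.

Put $\gamma=4^{k+1}$. The first proposition follows from Hermann's bound $(2nD)^{2^k}$ for solving $n$ linear equations of degree at most $D$ over $R$; see [3, Section 3].

**Proposition 3.1.** *If $v,v_1,\dots,v_m\in F_{\le D}$ and $v\in\sum_i Rv_i$, then $v=\sum_ip_iv_i$ with all $\deg p_i\le(D+n)^\gamma$.*

The next proposition is proved in Appendix A.

**Proposition 3.2.** *Let $N_0\subseteq\dots\subseteq N_m\subseteq F$ be submodules, with $N_0$ generated in degree $D$. If all quotients $N_{j+1}/N_j$ have the same dimension $e\ge0$, then $m\le(D+n)^\gamma$.*

Define
$$\ell(n,d)=\begin{cases}(n+1)^2d&\text{if }k=1,\\ (n+d)^{(\gamma+2)^{k+1}}&\text{if }k\ge2.\end{cases}$$

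**Corollary 3.3.** *Let $\ell=\ell(n,d)$ and let $N_0\subseteq\dots\subseteq N_\ell\subseteq F$ be submodules, with $N_j$ generated in degree $d(j+1)$. If $\dim(N_{j+1}/N_j)$ is non-increasing in $j$, then $N_j=N_{j+1}$ for some $j<\ell$.*

*Proof.* Suppose that all inclusions are strict. The steps form at most $k+1$ consecutive blocks of constant dimension.

Let $k\ge2$ and put $a_j=d(j+1)+n$. A block that starts at $j$ has length $m\le a_j^\gamma$, so $a_{j+m}=a_j+dm\le a_j^{\gamma+2}$. Hence $\ell<a_\ell\le a_0^{(\gamma+2)^{k+1}}=\ell$, a contradiction.

Let $k=1$. Steps of dimension $1$ raise the rank, so there are $m\le n$ of them. The remaining steps lie in the torsion submodule of $F/N_m$. By the Smith normal form, as in [6, Section 3], its $K$-dimension is at most the degree of a minor of a generator matrix of $N_m$, hence at most $nd(n+1)$. Thus $\ell\le n+nd(n+1)<\ell$. ∎

Without monotonicity there is still a uniform bound, which goes back to Seidenberg [18]. Appendix A includes a proof.

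**Proposition 3.4.** *The length of a strict chain $N_0\subsetneq N_1\subsetneq\cdots$ of submodules of $F$, with $N_j$ generated in degree $d(j+1)$, is bounded by a function of $k,n,d$.*

## 4 P-finite Tree Automata

Let $\Sigma$ be a finite ranked alphabet with at least one leaf symbol. The height of a tree $t$ is $\operatorname{ht}(t)$, and leaves have height $0$. *Words* are the case in which all arities are at most $1$.

A *counter scheme* with $k$ counters assigns to each symbol $\sigma$ of arity $r$ a map
$$\varphi_\sigma(\mathbf x_1,\dots,\mathbf x_r)=b_\sigma+\mathbf x_1A_{\sigma,1}+\dots+\mathbf x_rA_{\sigma,r}.$$
Each $\mathbf x_i$ is a row of $k$ variables, $b_\sigma\in\mathbb Q^k$, and each $A_{\sigma,i}\in\mathbb Q^{k\times k}$ is invertible.

A *P-finite tree automaton* $\mathcal A=(\mu,\beta)$ of dimension $n$ and degree $d$ over this scheme consists of:

- a final vector $\beta\in F_{\le d}$, with $K=\mathbb Q$;
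- for each $\sigma$ of arity $r$, an $n^r\times n$ matrix $\mu_\sigma$ over $\mathbb Q[\mathbf x_1,\dots,\mathbf x_r]$, of degree at most $d$ in each block $\mathbf x_i$.

For $t=\sigma(t_1,\dots,t_r)$ define
$$
\begin{aligned}
x(t)&=\varphi_\sigma(x(t_1),\dots,x(t_r)),\\
y(t)&=(y(t_1)\otimes\dots\otimes y(t_r))\,\mu_\sigma(x(t_1),\dots,x(t_r)),\\
[\![\mathcal A]\!](t)&=y(t)\,\beta(x(t)).
\end{aligned}
$$
The model of [6] is obtained on words with a single leaf symbol and the updates $x\mapsto x+1$.

The encoding of an automaton includes its scheme. Matrices are written in full, rationals in binary, and exponents and arities in unary. On a tree with $s$ nodes, the value is a sum of at most $n^s$ products of $s+1$ weights. Its bit length is polynomial in $s$ and the length of the encoding.

**Trees as functionals.** A tree $t$ defines a $K$-linear functional $\hat t\in F^*$ by $\hat t(p)=y(t)\,p(x(t))$. Thus $[\![\mathcal A]\!](t)=\hat t(\beta)$, and $\hat t(qp)=q(x(t))\,\hat t(p)$ for $q\in R$.

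Tensor products are over $K$. Identify $F^{\otimes r}$ with $K[\mathbf x_1,\dots,\mathbf x_r]^{n^r}$ and define
$$\Delta_\sigma:F\to F^{\otimes r},\qquad \Delta_\sigma p=\mu_\sigma\cdot(p\circ\varphi_\sigma).$$
Then
$$\Delta_\sigma(qp)=(q\circ\varphi_\sigma)\,\Delta_\sigma p,\qquad \Delta_\sigma(F_{\le D})\subseteq(F_{\le D+d})^{\otimes r}.\tag{1}$$
Each symbol acts multilinearly on $F^*$ by
$$\sigma(z_1,\dots,z_r)=(z_1\otimes\dots\otimes z_r)\circ\Delta_\sigma .$$
For $t=\sigma(t_1,\dots,t_r)$ we have $\hat t=\sigma(\hat t_1,\dots,\hat t_r)$.

### 4.1 Equivalence

Two automata over one scheme are equivalent exactly when their direct sum, with final vector $(\beta_1,-\beta_2)$, computes zero. If their schemes differ, we first put the two sets of counters side by side. It therefore suffices to study zeroness.

#### 4.1.1 Certificates

Here we take $K=\mathbb C$ and $\ell=\ell(n,d)$. For $P\subseteq F$, let $P^\perp\subseteq F^*$ be the space of functionals vanishing on $P$.

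A *certificate* is a chain of submodules $P_0\subseteq\dots\subseteq P_\ell\subseteq F$ such that $\beta\in P_0$ and
$$\sigma(P_{j+1}^\perp,\dots,P_{j+1}^\perp)\subseteq P_j^\perp\qquad(\sigma\in\Sigma,\ j<\ell).\tag{2}$$
For a leaf symbol, (2) says that $\hat\sigma\in P_j^\perp$.

**Proposition 4.1.** *If $[\![\mathcal A]\!]$ vanishes on all trees of height less than $\ell$, then a certificate exists.*

*Proof.* Let $P_j$ be the common kernel of the $\hat t$ with $\operatorname{ht}(t)<\ell-j$. It is a submodule. There are finitely many such trees, so $P_j^\perp$ is the span of their functionals. Now (2) follows by multilinearity. ∎

A certificate $(P_j)$ is *minimal* if no other certificate $(P'_j)$ satisfies $P'_j\subseteq P_j$ for all $j$.

**Proposition 4.2.** *If a certificate exists, then there is a minimal one in which each $P_j$ is generated in degree $d(j+1)$.*

*Proof.* The *truncation* of a certificate $(P_j)$ is the chain $(\bar P_j)$, where $\bar P_j$ is generated by $P_j\cap F_{\le d(j+1)}$. We claim that it is a certificate. Only (2) needs proof.

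Let $z_1,\dots,z_r\in\bar P_{j+1}^\perp$ and $p\in P_j\cap F_{\le d(j+1)}$. Each $z_i$ vanishes on $P_{j+1}\cap F_{\le d(j+2)}$, so it agrees on $F_{\le d(j+2)}$ with some $z_i'\in P_{j+1}^\perp$. By (1) and (2),
$$\sigma(z_1,\dots,z_r)(p)=\sigma(z'_1,\dots,z'_r)(p)=0.$$
For $q\in R$, write $q\circ\varphi_\sigma=\sum_a q_{a,1}(\mathbf x_1)\cdots q_{a,r}(\mathbf x_r)$. The functionals $z_{a,i}:v\mapsto z_i(q_{a,i}v)$ again lie in $\bar P_{j+1}^\perp$. Hence
$$\sigma(z_1,\dots,z_r)(qp)=\sum_a\sigma(z_{a,1},\dots,z_{a,r})(p)=0.$$
For leaves, (2) is inherited directly. This proves the claim.

Among certificates equal to their truncation, choose $(P_j)$ minimising $\sum_j\dim_K(P_j\cap F_{\le d(j+1)})$. If a certificate lies below it, then so does its truncation. By our choice, that truncation has the same intersections with the spaces $F_{\le d(j+1)}$, and hence equals $(P_j)$. So $(P_j)$ is minimal. ∎

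The next proposition is the main step.

**Proposition 4.3.** *In a minimal certificate, $\dim(P_{j+1}/P_j)$ is non-increasing in $j$.*

*Proof.* Fix $j$ and let $e=\dim(P_{j+1}/P_j)$. By Noetherianity there is a largest submodule $E\supseteq P_j$ with $\dim(E/P_j)\le e$. Then $P_{j+1}\subseteq E$, and $F/E$ has no nonzero submodule of dimension at most $e$. It suffices to prove that the whole certificate lies in $E$.

We first show that $E^\perp$ is absorbing:
$$\text{if }z_1,\dots,z_r\in P_{j+1}^\perp\text{ and some }z_i\in E^\perp,\text{ then }\sigma(z_1,\dots,z_r)\in E^\perp.\tag{3}$$
By symmetry assume $i=1$. Put
$$I=\operatorname{Ann}(E/P_j),\qquad R'=\mathbb C[\mathbf x_2,\dots,\mathbf x_r],\qquad M=(F/P_{j+1})^{\otimes(r-1)},$$
with $R'=M=\mathbb C$ if $r=1$. Let $p\in E$, and let $w$ be the image of $\Delta_\sigma p$ in $(F/E)\otimes M$. To prove (3), we show that $w=0$.

For $q\in I$ we have $qp\in P_j$. By (2), $\Delta_\sigma(qp)$ is killed by every product of functionals from $E^\perp\times(P_{j+1}^\perp)^{r-1}$. These products separate the elements of $(F/E)\otimes M$. Thus (1) gives
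$$(q\circ\varphi_\sigma)\,w=0\qquad(q\in I).\tag{4}$$

Suppose that $w\ne0$. The finitely generated $R'$-module $M$ has a filtration $0=M_0\subset\dots\subset M_m=M$ with $M_s/M_{s-1}\cong R'/\mathfrak p_s$ for prime ideals $\mathfrak p_s$. Take the least $s$ with $w\in(F/E)\otimes M_s$. The image of $w$ in $(F/E)\otimes R'/\mathfrak p_s$ is nonzero. Write it as $\sum_b v_b\otimes g_b$, with the $v_b$ linearly independent over $\mathbb C$ and $g_1\neq0$.

By the Nullstellensatz, $g_1(a)\ne0$ at some zero $a$ of $\mathfrak p_s$. Then $v=\sum_bg_b(a)v_b$ is a nonzero element of $F/E$. By (4), it is killed by $q(\varphi_\sigma(\mathbf x,a))$ for every $q\in I$. Since $A_{\sigma,1}$ is invertible, this substitution is an automorphism of $R$. Therefore $\dim Rv\le\dim R/I\le e$, a contradiction. This proves (3).

Now set $P'_l=P_l\cap E$ for all $l$. We check that this is a certificate. The terms with $l\le j+1$ are unchanged, so (2) holds at indices $l\le j$. For $l>j$ we have
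$$(P'_{l+1})^\perp=P_{l+1}^\perp+E^\perp,$$
and both summands lie in $P_{j+1}^\perp$. Expand $\sigma$ multilinearly on this sum. The term with all arguments in $P_{l+1}^\perp$ lies in $P_l^\perp$ by (2). Every other term lies in $E^\perp$ by (3). So the result lies in $(P'_l)^\perp$.

Minimality now gives $P_l\subseteq E$ for all $l$. ∎

**Theorem 4.4.** *If a P-finite tree automaton of dimension $n$ and degree $d$ with $k$ counters computes a nonzero function, then it is nonzero on a tree of height less than $\ell(n,d)$.*

*Proof.* Suppose that it vanishes below height $\ell$. Propositions 4.1–4.3 give a certificate to which Corollary 3.3 applies, so $P_j=P_{j+1}$ for some $j<\ell$. By (2), $P_j^\perp$ contains the functionals of all leaves and is closed under all symbols. It therefore contains every $\hat t$. Since $\beta\in P_j$, the automaton computes zero. ∎

From now on $K=\mathbb Q$.

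**Corollary 4.5.** *Let $D\ge d$. On $F_{\le D}$, every $\hat t$ is a linear combination of functionals of trees of height less than $\ell(n,D)$.*

*Proof.* If those functionals kill $p\in F_{\le D}$, then so does $\hat t$, by Theorem 4.4 with final vector $p$. The claim follows by duality. ∎

#### 4.1.2 Deciding equivalence

ACIT asks whether an arithmetic circuit computes the zero polynomial, and it lies in coRP. Equivalence of $\mathbb Q$-weighted tree automata, that is, those with constant weights, is logspace interreducible with ACIT [12]. On words it is in P, and breadth-first search finds a shortest counterexample [21].

**Theorem 4.6.** *Fix the number of counters and the maximal arity. Equivalence of P-finite tree automata reduces in polynomial time to ACIT. On words it is in P, and a shortest counterexample is computable in polynomial time.*

*Proof.* We test zeroness. Let $D=d\ell$, and let $\pi:F\to F_{\le D}$ delete the terms of higher degree. Define $v(t)\in(F_{\le D})^*$ by
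$$v(\sigma(t_1,\dots,t_r))=\sigma\bigl(v(t_1)\circ\pi,\dots,v(t_r)\circ\pi\bigr)\big|_{F_{\le D}}.$$
This recursion is multilinear with constant coefficients. With output $v(t)(\beta)$, it defines a weighted tree automaton of dimension $n\binom{D+k}{k}$, computable in polynomial time.

By (1) and induction, $v(t)$ agrees with $\hat t$ on $F_{\le D-d\operatorname{ht}(t)}$ when $\operatorname{ht}(t)<\ell$. On these trees the output is thus $[\![\mathcal A]\!](t)$. Take the product with the $\ell$-state deterministic automaton accepting the trees of height less than $\ell$. By Theorem 4.4, the product computes zero exactly when $\mathcal A$ does. Otherwise the two have the same witnesses of least height. Apply [12], or [21] on words. ∎

**Rational weights.** Suppose that the transitions are $\mu_\sigma/Q_\sigma$, where the scalar polynomial $Q_\sigma$ never vanishes on counter values of trees. Removing these denominators multiplies the output by one nonzero factor per node. Zeroness is unaffected, so Theorems 4.4 and 4.6 apply to the numerators.

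A *differential tree automaton* [1] has constant leaf vectors and a constant final vector. Its other transitions are matrices over $\mathbb Q(x)$ without positive integer poles. They are evaluated at the number of internal nodes of the current subtree.

**Corollary 4.7.** *Equivalence of differential tree automata over $\mathbb Q$, with the alphabet part of the input, is polynomial-time interreducible with ACIT. In particular it is in coRP.*

*Proof.* We first reduce the arity to $2$. For $r\ge3$, encode $\sigma(t_1,\dots,t_r)$ recursively as
$$\sigma_r(\cdots\sigma_3(\sigma_2(t_1,t_2),t_3)\cdots,t_r).$$
For $i<r$, the symbol $\sigma_i$ adds its children's counters and stores the tensor product of their vectors in $n^i$ fresh states. These have final weight zero and are read only by the left argument of $\sigma_{i+1}$. That argument reads no other states. The symbol $\sigma_r$ adds its children's counters and $1$, and applies the original transition.

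Encodings keep their values, and all other trees have value zero. The construction is polynomial, since the original matrix has $n^{r+1}$ entries. Now form the difference automaton, clear denominators and apply Theorem 4.6.

Hardness holds already for constant weights [12]. ∎

The number of counters cannot be left unbounded in Theorem 4.6.

**Theorem 4.8.** *On words, with $k$ part of the input, equivalence is EXPSPACE-complete.*

*Proof.* By Theorem 4.4, a nonzero automaton has a witness of at most doubly exponential length, whose value has at most doubly exponential bit length. Some prime with exponentially many bits therefore divides neither the numerator of this value nor any denominator in the input. Guess the prime, then guess the word letter by letter while evaluating modulo the prime. Savitch's theorem gives the upper bound.

For hardness we adapt an encoding from [5]. Control-state reachability in vector addition systems with states is EXPSPACE-hard, even with unit updates and counters initially zero [11]. Take the transitions as letters, let the scheme perform their updates, and let $y$ track the control state. A decrement of counter $i$ has weight $x_i$, and other transitions have weight $1$. A path has nonzero weight exactly when it never decrements a zero counter. Hence the automaton is nonzero exactly when the target state is reachable. ∎

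Invertibility cannot be dropped either. Without it the same encoding handles reset counters, for which control-state reachability is Ackermann-hard [17].

### 4.2 Learning

Fix $k$ and the maximal arity. The learner knows $\Sigma$ and the counter scheme. The target $f=[\![\mathcal A]\!]$ has unknown dimension $n$ and degree $d$. Trees in queries and counterexamples are written out in full.

A *context* $c$ is a tree with one hole $\square$. Its *depth* is the depth of the hole. Put $f_c(t)=f(c[t])$.

Define *backward vectors* by $B(\square)=\beta$ and
$$B(c[\sigma(u_1,\dots,\square,\dots,u_r)])=T(B(c)),\qquad T=(\hat u_1\otimes\dots\otimes\mathrm{id}\otimes\dots\otimes\hat u_r)\circ\Delta_\sigma.$$
Then $f_c(t)=\hat t(B(c))$. If $c$ has depth $j$, then $B(c)\in F_{\le d(j+1)}$.

**Proposition 4.9.** *Every backward vector lies in the module generated by those of contexts of depth at most $L=\ell(n,d)$.*

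*Proof.* Let $N_j$ be generated by the backward vectors of contexts of depth at most $j$. Each map $T$ above satisfies $T(qp)=\theta(q)T(p)$. Here $\theta$ substitutes $\varphi_\sigma(x(u_1),\dots,\mathbf x,\dots,x(u_r))$ for $\mathbf x$, and is an automorphism of $R$.

So $T$ maps $N_{j+1}/N_j$ onto a submodule of $N_{j+2}/N_{j+1}$ of no greater dimension. These submodules generate $N_{j+2}/N_{j+1}$, and finitely many suffice. The dimensions of the quotients are thus non-increasing. By Corollary 3.3, some quotient with $j<L$ is zero, and hence so are all later ones. ∎

#### 4.2.1 Building a hypothesis

Let $S$ be a finite nonempty set of trees, closed under subtrees, of maximal height $h$. Put
$$S_j=\{u\in S:\operatorname{ht}(u)\le h-j\},\qquad D_j=2(j+2)^{2\gamma}.$$
A *feature* is a pair $(q,c)$ of a monomial and a context. It denotes the function $t\mapsto q(x(t))f_c(t)$, which the learner can evaluate by membership queries.

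The procedure `build(S)` selects sets $C_j$ of contexts of depth $j$. Write $C_{\le j}=C_0\cup\dots\cup C_j$. It starts with $C_0=\{\square\}$ and performs the following stage for $j=0,1,\dots$, as long as $C_j\neq\emptyset$.

1. Among the features $(q,c)$ with $\deg q\le D_j$ and $c\in C_{\le j}$, choose a maximal family $\Phi_j$ that is linearly independent on $S_{j+1}$.
2. Go through all contexts $c'=c[\sigma(u_1,\dots,\square,\dots,u_r)]$ with $c\in C_j$ and all $u_i\in S_{j+1}$. Whenever $f_{c'}$ is outside the span of $\Phi_j$ on $S_{j+1}$, add $(1,c')$ to $\Phi_j$ and add $c'$ to the initially empty set $C_{j+1}$.
3. For each $c\in C_j$ and each symbol $\sigma$, find scalars $\lambda$ such that
$$f_c(\sigma(t_1,\dots,t_r))=\sum_{(q_1,c_1),\dots,(q_r,c_r)\in\Phi_j}\lambda^{c,\sigma}_{(q_1,c_1),\dots,(q_r,c_r)}\prod_{i=1}^r q_i(x(t_i))\,f_{c_i}(t_i)\tag{5}$$
for all $t_1,\dots,t_r\in S_{j+1}$. For a leaf symbol this means $\lambda^{c,\sigma}=f_c(\sigma)$.

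Step 3 has a solution. Indeed, let $V$ be the span of $\Phi_j$ on $S_{j+1}$. By step 2, fixing all but one argument on the left of (5) gives a function in $V$. Hence the left side lies in $V^{\otimes r}$. The procedure stops by stage $h$, since $S_{h+1}=\emptyset$.

The hypothesis $\mathcal H$ has one state for each selected context. The value $g_c(t)$ of state $c$ is defined by the recursion (5) with $g$ in place of $f$, and the output is $g_\square$. This is a P-finite tree automaton over the given scheme, of degree at most $D_h$.

The backward vectors of the contexts in $C_{j+1}$ are linearly independent in $F_{\le d(j+2)}$. So the dimension of $\mathcal H$ is bounded by a polynomial in $n+d+h$.

**Proposition 4.10.** *Let $c\in C_j$. Then $g_c=f_c$ on $S_j$, and $g_c(t)=g_\square(c[t])$ for every tree $t$.*

*Proof.* The first claim follows from (5) by induction on trees. The children of a tree in $S_j$ lie in $S_{j+1}$, which is contained in $S_i$ for all $i\le j+1$.

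For the second claim, use induction on depth. Let $c'=c[\sigma(u_1,\dots,\square,\dots,u_r)]\in C_{j+1}$. Fixing the siblings $u_i$ in the recursion gives, for all $t$,
$$g_c(\sigma(u_1,\dots,t,\dots,u_r))=\sum_{(q,b)\in\Phi_j}\kappa_{q,b}\,q(x(t))\,g_b(t).$$
By the first claim, fixing them in (5) gives the same coefficients $\kappa$. These therefore express $f_{c'}$ on $S_{j+1}$ in the basis $\Phi_j$. But $(1,c')$ belongs to that basis, so the displayed sum is $g_{c'}(t)$. By induction, the left side is $g_\square(c'[t])$. ∎

#### 4.2.2 Bounding the number of rounds

Put $E_j=D_j+d(j+2)$. Let $U_j$ be the span of the restrictions to $F_{\le E_j}$ of the functionals $\hat u$ with $u\in S_{j+1}$. A tree $t$ is *covered at stage $j$* if the restriction of $\hat t$ lies in $U_j$.

**Proposition 4.11.** *For $c\in C_j$, equation (5) holds whenever $t_1,\dots,t_r$ are covered at stage $j$.*

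*Proof.* The left side is $(\hat t_1\otimes\dots\otimes\hat t_r)(\Delta_\sigma B(c))$. The factors on the right are $\hat t_i(q_iB(c_i))$. Both sides are therefore multilinear in the restrictions of the $\hat t_i$ to $F_{\le E_j}$, and they agree on $S_{j+1}^r$. ∎

**Proposition 4.12.** *If $[\![\mathcal H]\!](t)\ne f(t)$, then for some $j$ with $C_j\neq\emptyset$, a subtree of $t$ of height at most $\operatorname{ht}(t)-j-1$ is not covered at stage $j$.*

*Proof.* Consider triples $(j,c,s)$ in which $c\in C_j$, $s$ is a subtree of $t$ of height at most $\operatorname{ht}(t)-j$, and $g_c(s)\ne f_c(s)$. One such triple is $(0,\square,t)$. Choose one with $s$ of least height.

Then $g_b=f_b$ on the children of $s$ for all $b\in C_{\le j+1}$. So (5) fails at these children, and Proposition 4.11 shows that one of them is not covered. ∎

The learner is as follows.

```
def exact_learner() =
  S := { one leaf }
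  while true do
    H := build(S)
    match equivalence_oracle(H) with
      | None   -> return H
      | Some t -> S := S ∪ subtrees(t)
```

**Proposition 4.13.** *The learner terminates against every teacher. The number of rounds in which $S$ has maximal height at most $h$ is polynomial in $n+d+h$.*

*Proof.* A counterexample either raises the maximal height $h$ of $S$, or has height at most $h$. In the second case, the subtree given by Proposition 4.12 enters $S_{j+1}$. This strictly increases $\sum_{j\le h}\dim_{\mathbb Q}U_j$, which is at most $(h+1)\,n\binom{E_h+k}{k}$. Summing over heights gives the bound on rounds.

For termination, we first bound the number of stages independently of $S$. If $j\ge n+d$, then
$$(d(j+2)+n)^\gamma\le(j+2)^{2\gamma}=D_j/2.\tag{6}$$
Let $M_j$ be the module generated by the $B(c)$ with $c\in C_{\le j}$. Suppose that $j\ge n+d$ and that a candidate $c'$ in step 2 has $B(c')\in M_j$. By Proposition 3.1 and (6), $f_{c'}$ is a combination of the features considered in step 1, so $c'$ is rejected.

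Thus $C_{j+1}\ne\emptyset$ implies $M_j\subsetneq M_{j+1}$ for $j\ge n+d$. Apply Proposition 3.4 to the chain starting at $M_{n+d}$, with $d(n+d+1)$ in place of $d$. We obtain a number $\Lambda$, depending only on $k,n,d$, such that every call to `build` stops by stage $\Lambda$.

Suppose that the run is infinite. Then $h$ tends to infinity. Let $S^\infty$ be the union of all the sets $S$. Some finite $S'\subseteq S^\infty$ spans the same functionals on $F_{\le E_\Lambda}$ as $S^\infty$. Eventually $S'\subseteq S_{\Lambda+1}$, and from then on every tree in $S^\infty$ is covered at every stage. All subtrees of the next counterexample lie in $S^\infty$, contradicting Proposition 4.12. ∎

#### 4.2.3 Bounding the height

Put
$$J=L\,D_L,\qquad h_0=J+\ell(n,E_J).$$
Both are polynomial in $n+d$, and $J\ge L\ge n+d$.

**Proposition 4.14.** *Suppose that $S$ has maximal height $h\ge h_0$ and that $\mathcal H$ agrees with $f$ on all trees of height at most $h$. Then $[\![\mathcal H]\!]=f$.*

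*Proof.* Let $c\in C_j$ and $\operatorname{ht}(t)\le h-j$. A sibling attached at depth $i$ in $c$ belongs to $S_i$, so $c[t]$ has height at most $h$. Proposition 4.10 gives
$$g_c(t)=g_\square(c[t])=f_c(t).$$
Since $g$ satisfies (5) by definition, $f$ satisfies the equations of stage $j$ on all arguments of height at most $h-j-1$.

For $j\le J$, Corollary 4.5 shows that these arguments span the functionals of all trees on $F_{\le E_j}$. By the multilinearity used in Proposition 4.11, *the equations of all stages $j\le J$ hold on all trees*. It remains to show that there is no later stage.

We claim that for every context $b$ of depth $j\le L$, selected or not,
$$f_b(t)=\sum_{c\in C_{\le j}}p_c(x(t))\,f_c(t)\quad\text{for all }t,\qquad\text{with }\deg p_c\le jD_L.\tag{7}$$
This is clear for $j=0$. To pass from $b$ to $b[\sigma(u_1,\dots,\square,\dots,u_r)]$, replace $t$ by $\sigma(u_1,\dots,t,\dots,u_r)$ in (7) and apply (5). The affine substitution does not raise the degree of $p_c$. Equation (5) adds at most $D_L$ to the degree and involves only contexts in $C_{\le j+1}$. This proves (7).

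Let $c'$ be a candidate at stage $J$. By Propositions 4.9 and 3.1 and inequality (6), $B(c')$ is a combination of backward vectors of depth at most $L$, with coefficients of degree at most $D_J/2$. By (7), $f_{c'}$ is then a combination of the $f_c$ with $c\in C_{\le L}$, with coefficients of degree at most
$$D_J/2+LD_L\le D_J.$$
So $c'$ is rejected, and $C_{J+1}=\emptyset$.

Thus $f$ satisfies all the equations defining $g$ on all trees. Induction on trees gives $g_c=f_c$ for every state $c$. ∎

#### 4.2.4 Complexity of the learner

**Theorem 4.15.** *Fix the number of counters and the maximal arity. Given the alphabet and counter scheme, `exact_learner` returns an automaton equivalent to the target, and all its hypotheses are P-finite tree automata over that scheme.*

1. *Against every teacher, it runs in time polynomial in the length of the target's encoding and the size of the largest counterexample.*
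2. *If the teacher returns counterexamples of least height, then their heights, their number, and the dimension and degree of every hypothesis are bounded by a polynomial in $n+d$. On words, the running time is then polynomial in the length of the target's encoding alone.*

*Proof.* Proposition 4.13 gives termination, and the returned hypothesis has been accepted by the teacher.

(1) Let $s$ bound the sizes of the counterexamples. Then $h\le s$, so the number of rounds and the size of $S$ are polynomial in $n+d+s$. Each call to `build` has at most $h+1$ stages. As $k$ and the arity are fixed, each stage considers polynomially many features, candidates and equations. Every queried tree has polynomial size, so every answer has polynomial bit length. The remaining work is linear algebra over $\mathbb Q$.

(2) While $h<h_0$, the hypothesis has dimension and degree polynomial in $n+d$. By Theorem 4.4, applied to its difference with the target, a counterexample of least height has height at most some $h_1$ polynomial in $n+d$. When $h\ge h_0$, Proposition 4.14 shows that such a counterexample has height at most $h$.

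Hence $h\le h_1$ throughout the run. The bounds follow from Proposition 4.13 and the estimates in Section 4.2.1. On words, size is height plus one, so the last claim follows from (1). ∎

The theorem also applies to rational weights $\mu_\sigma/Q_\sigma$ when the nonvanishing denominators $Q_\sigma$ are known to the learner. It multiplies each membership answer by the product of the denominators over the tree, and divides the transitions of each hypothesis by $Q_\sigma$. We have not treated unknown denominators or unknown counter schemes.

## A Proofs for Section 3

Dubé [9] showed that an ideal in $v$ variables, generated in degree $\delta$, has a Gröbner basis of degree at most $2(\delta^2/2+\delta)^{2^{v-1}}$ for any monomial order.

To apply this to modules, send the standard basis vector $\mathbf e_i$ of $F$ to $u^{i-1}w^{n-i}\in R[u,w]$. A graded order on $R[u,w]$ induces a degree-compatible order on the monomials $x^\alpha\mathbf e_i$. Write $\operatorname{in}(N)$ for the set of leading monomials of a submodule $N$.

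The ideal generated by $N$ is homogeneous in $(u,w)$. Its component of $(u,w)$-degree $n-1$ is $N$, and it has no lower components. So the minimal monomials of $\operatorname{in}(N)$ are among the minimal leading monomials of the ideal. Taking $v=k+2$ and $\delta=D+n-1$ gives:

> **(A)** If $N$ is generated in degree $D$, then the minimal monomials of $\operatorname{in}(N)$ under divisibility have degree at most $G=(D+n)^{2^{k+2}}-1$.

**Proof of Proposition 3.2.** We count monomials, in the spirit of [20]. For $N\subsetneq N'$, the number of monomials of degree at most $s$ in $\operatorname{in}(N')\setminus\operatorname{in}(N)$ is
$$\dim_K(N'\cap F_{\le s})-\dim_K(N\cap F_{\le s}).$$
This is the Hilbert function of the induced filtration on $N'/N$. For large $s$ it is an integer-valued polynomial of degree $\dim(N'/N)$.

Each step of our chain therefore contributes a leading coefficient of at least $1/e!$. Consequently $X=\operatorname{in}(N_m)\setminus\operatorname{in}(N_0)$ has $O(s^e)$ monomials of degree at most $s$, and at least $(m-o(1))\,s^e/e!$ of them.

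Take $G$ from (A) for $N_0$. Put $x^\alpha\mathbf e_i$ and $x^{\alpha'}\mathbf e_i$ in the same *cell* if $\min(\alpha_l,G)=\min(\alpha'_l,G)$ for all $l$. There are $n(G+1)^k$ cells, and $\operatorname{in}(N_0)$ is a union of cells. Call coordinate $l$ *free* in a cell if $\alpha_l\ge G$ there.

Suppose that $X$ contains a monomial of a cell with $a$ free coordinates. Multiplying it by the corresponding variables stays in the cell and in $\operatorname{in}(N_m)$, hence in $X$. This gives $\Omega(s^a)$ monomials of degree at most $s$, so $a\le e$.

Every cell meeting $X$ thus has at most $\binom{s+e}{e}$ monomials of degree at most $s$. Comparing leading terms gives
$$m\le n(G+1)^k\le(D+n)^{k2^{k+2}+1}\le(D+n)^\gamma.\qquad∎$$

**Proof of Proposition 3.4.** Since $N_j\subsetneq N_{j+1}$, some minimal monomial of $\operatorname{in}(N_{j+1})$ lies outside $\operatorname{in}(N_j)$. Choose one for each $j$. No chosen monomial is divisible by an earlier one, and (A) bounds the degree of the $j$-th in terms of $j,k,n,d$.

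The finite sequences with these two properties form a finitely branching tree that depends only on $k,n,d$. It has no infinite branch by Dickson's lemma, so it is finite by König's lemma. ∎
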